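# The cost of bounded static fields in many-body Hamiltonian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian on a fixed number of qubits can be learned at the Heisenberg limit by non-adaptive experiments with static single-qubit fields whose strength is independent of the precision $\epsilon$. We show that this does not extend to $n$ qubits at polylogarithmic cost. Even for nearest-neighbor chains, such a protocol needs total evolution time $\tilde\Omega(\sqrt n/\epsilon)$ as $\epsilon\to0$, and polylogarithmic overhead requires a field that grows as a power of $\log(1/\epsilon)$. In one dimension, constant fields nevertheless come arbitrarily close: for every $\alpha>0$, random fields of strength independent of $n$ and $\epsilon$ learn any finite-range chain in time $O(\epsilon^{-1-\alpha}\log n)$. For exponentially decaying interactions, the optimal precision exponent depends on the dimension. In a chain it exceeds one, but tends to one as the field strength and the decay rate increase. In two or more dimensions it stays bounded away from one.

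---

Learning a Hamiltonian to precision $\epsilon$ takes total evolution time at least of order $1/\epsilon$, the Heisenberg limit. For local Hamiltonians on $n$ qubits, uncontrolled evolution achieves $O(\epsilon^{-2}\log n)$ [1], and this power of $\epsilon$ cannot be improved without control [2,3]. Time $O(\epsilon^{-1}\log n)$ is achievable with increasingly fast single-qubit pulses [4] or with multi-qubit control [2,5].

Brahmachari, Zhu, Marvian and Tong [6] showed that much less is needed when $n=O(1)$. Their protocol is non-adaptive. It uses product states, single-qubit measurements, and static single-qubit fields of a strength $\nu$ independent of $\epsilon$. They asked whether the approach extends to local Hamiltonians at $\mathrm{poly}(n)$ or $\mathrm{polylog}(n)$ cost. Shin, Lee, Marvian and Tong [7] obtained a non-adaptive protocol with time $\mathrm{polylog}(n/\epsilon)/\epsilon$, but their field grows as $\mathrm{polylog}(1/\epsilon)$. The lower bound in [6] only requires $\nu=\Omega(1)$. This leaves two questions: must the field grow, and what can a device with a fixed maximum field achieve?

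We address both in the non-adaptive model of [6,7]. Fix $k\ge2$ and $r\ge1$, and place the qubits on a cube in $\mathbb Z^d$. Let $\mathcal H_d(\kappa)$ consist of the Hamiltonians

$$H=\sum_a\lambda_a\sigma^a,\qquad |\lambda_a|\le\min\{1,e^{-\kappa(\operatorname{diam}a-r)}\},$$

where $\sigma^a$ runs over non-identity Pauli strings of weight at most $k$. The case $\kappa=\infty$ means finite range $r$. The task is to estimate every coefficient to error $\epsilon$.

**Theorem 1.** *There are constants $C,\kappa_0,\nu_0$, depending only on $k,r$, with the following property. Fix $\kappa_0\le\kappa\le\infty$ and $\nu\ge\nu_0$, and let $\alpha=C(1/\kappa+1/\log\nu)$. A non-adaptive protocol learns every $H\in\mathcal H_1(\kappa)$ with probability at least $1-\delta$, using:*

1. *total evolution time $O(\epsilon^{-1-\alpha}\log(n/\delta))$;*
2. *$O(\epsilon^{-\alpha}\log(n/\delta))$ runs, with product inputs and single-qubit Pauli measurements;*
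3. *static fields along $\hat x,\hat y,\hat z$ of strength at most $\nu$;*
4. *classical time $n\,\mathrm{poly}(1/\epsilon)\log(n/\delta)$.*

To our knowledge, no exponent below $2$ was known at constant field strength and polylogarithmic cost in $n$. The proof uses the localization theorem of De Roeck, Giacomin, Huveneers and Prośniak [8]. The next two results do not depend on that theorem. They show that some overhead is unavoidable.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $n\ge2$ and all $\epsilon$ below an absolute constant. Put $M=c\sqrt{\log(1/\epsilon)}$ and suppose $1+\nu\le e^M$. Any non-adaptive protocol that learns nearest-neighbor chains with probability $2/3$, using product inputs, single-qubit measurements and static single-qubit fields of strength at most $\nu$, has total evolution time*

$$T\ge\frac c\epsilon\sqrt{\frac{N}{\log N}},\qquad N=\min\Big\{n,\;Me^{cM/(1+\nu)^2}\Big\}.$$

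Theorem 2 has three consequences.

- If $\nu$ is independent of $\epsilon$, then $T=\tilde\Omega(\sqrt n/\epsilon)$ as $\epsilon\to0$, however fast $\nu$ grows with $n$. So the main theorem of [6] has no extension with $\mathrm{polylog}(n)$ cost.
- Time $\mathrm{polylog}(n/\epsilon)/\epsilon$ requires $\nu\ge\log^{1/4-o(1)}(1/\epsilon)$, as one sees by taking $n\approx e^M$. The field strength in [7] is therefore optimal up to the power of the logarithm.
- Even polylogarithmic fields cannot reproduce the $O(\epsilon^{-1}\log n)$ time of pulsed control, as one sees by taking $n\approx M$.

With exponential tails the loss becomes a power of $\epsilon$. Let $\chi_d(\nu,\kappa)$ be the infimum of those $\chi$ for which such a protocol learns $\mathcal H_d(\kappa)$ in time $O(\epsilon^{-\chi}\,\mathrm{polylog}\,n)$.

**Theorem 3.** *For all finite $\nu\ge0$ and $\kappa>0$,*

$$\chi_1(\nu,\kappa)\ge1+\min\Big\{\frac{c}{\kappa(1+\nu)^2},\frac1{96}\Big\},\qquad \chi_d(\nu,\kappa)\ge1+\frac1{96}\quad(d\ge2).$$

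By Theorem 1, $\chi_1\to1$ as $\nu,\kappa\to\infty$. In higher dimensions no choice of these constants brings the exponent close to one. Full proofs are in the Supplemental Material (SM).

*Correlation experiment.* We apply independent random fields and measure infinite-temperature two-time correlations. With probability at least $\epsilon^{O(\alpha)}$, a given window of length $O(\alpha\log(1/\epsilon))$ is many-body localized. Up to time $1/\epsilon$, the signal at its center then contains only $\epsilon^{-O(\alpha)}$ frequencies, whatever happens elsewhere in the chain.

*Learning protocol.* These frequencies can be too close together to resolve. Given a current estimate $\hat H$, we instead apply a linear filter to the difference between the observed and predicted signals. The filter extracts a coefficient of the time average of $H-\hat H$. In a localized window, Pauli strings aligned with the field are nearly conserved, so this approximates the corresponding coefficient of $H-\hat H$. Each stage halves the error, as in [2,5]. Here $\hat H$ enters only the data analysis, so all experiments are fixed in advance.

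*Error and time analysis.* Each stage costs $\epsilon^{-O(\alpha)}\log(n/\delta)$ runs of length at most $1/\epsilon$, which gives Theorem 1. For the lower bounds we use a very weakly coupled Ising model in random local fields. Over a time near $1/\epsilon$, spins within a distance $m$ accumulate effectively random joint phases, whatever field is applied. An input chosen in advance is misaligned with the local axes and contains excitations at density $p\gtrsim(1+\nu)^{-2}$. These excitations link about $N=m^de^{pm^d}$ spins into one interference pattern. We prove that a long run then reveals $O(1)$ bits about the fine parameters of all $N$ spins together, while learning requires $\Omega(N)$ bits.

*Discussions.* The lower bounds require no thermalization hypothesis, unlike the bound for thermalizing systems in [2]. They do use non-adaptivity, and we do not know whether adaptive protocols obey similar bounds. For finite-range chains at a large constant field, the optimal overhead lies between $\exp(c_\nu\sqrt{\log(1/\epsilon)})$ and $\epsilon^{-\alpha}$; this gap remains open. We have not optimized constants, including $1/96$, and we do not analyze preparation or measurement errors.

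---

# Supplemental Material

## Notations

We write $\langle O\rangle$ for the normalized trace, $\|O\|$ for the operator norm, and $\|O\|_2=\langle O^\dagger O\rangle^{1/2}$. The sum of the absolute values of the Pauli coefficients of $O$ is $\|O\|_{\rm P}$. For a set $S$ of sites and $z\in\{\pm1\}^n$, put $Z_S=\prod_{j\in S}Z_j$ and $z_S=\prod_{j\in S}z_j$. Lattice distances use the $\ell^\infty$ metric. Entropies are in bits, and $\log$ is natural. The positive constants $C,c$ may change from line to line.

## I. Problem setup

A *run* prepares a product state and evolves it for a time $t\ge0$ under

$$H_{\rm tot}=H+\sum_j\mathbf b_j\cdot\boldsymbol\sigma_j,\qquad|\mathbf b_j|\le\nu.$$

It then measures each qubit in a prescribed basis. A *non-adaptive protocol* chooses all its runs in advance, possibly at random, with $\sum t\le T$. Its classical post-processing is unrestricted.

Sections II–IV prove Theorem 1. Sections V and VI prove Theorems 2 and 3.

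## II. Localized windows

We use the following result.

**Theorem S1** ([8], Theorem 1 and Eq. (2.6)). *On a chain of $L'$ qubits let*

$$H'=\sum_x\theta_xZ_x+\sum_xJ_xZ_xZ_{x+1}+\sum_I(\gamma/2)^{|I|}W_I.$$

*Here the $\theta_x$ are independent and uniform on $[0,1]$, $|J_x|\le2$, and each $W_I$ is Hermitian, supported on the interval $I$, and of norm at most one. There are absolute constants $\gamma_0,c_1,c_2\in(0,1]$ such that for $\gamma<\gamma_0$, with probability at least $\exp(-\gamma^{c_2}L')$, some unitary $U$ has the following properties.*

*(a) $U^\dagger H'U=\sum_SD_SZ_S$, where $|D_S|\le Cd_S^2\gamma^{c_1(d_S-1)/2}$ for sets of diameter $d_S\ge1$.*

*(b) If $O$ is supported on an interval, each of $UOU^\dagger$ and $U^\dagger OU$ is a sum $\sum_{q\ge0}O_q$. The term $O_q$ is supported within distance $q$ of the interval, and $\|O_q\|\le\gamma^{c_1q}\|O\|$.*

We also need control of level spacings and of the orientation of the conserved operators. For a Hamiltonian with simple spectrum, let $\mathcal D$ delete the off-diagonal entries in its eigenbasis.

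**Lemma S1.** *Let $G=\sum_{j=1}^L\vartheta_jZ_j+\sum_IG_I$, where the $\vartheta_j$ are independent and uniform on $[2,3]$, and $G_I$ is Hermitian and supported on the interval $I$, with $\|G_I\|\le(\gamma/2)^{2|I|}$. Let $\ell\ge2$ and $L\le9\ell$. If $\gamma$ is small enough in terms of $k$, then with probability at least $2^{-L-1}$:*

1. *$\|[e^{isG}\sigma_ie^{-isG},\sigma_j]\|\le(1+|s|)\gamma^{c_1\ell/5}$ for all $s$ and all single-site Paulis with $|i-j|\ge\ell$;*
2. *the spectrum of $G$ is simple, with spacings at least $2^{-5L}$;*
3. *$\|\mathcal D(Z_S)-Z_S\|_{\rm P}\le1/8$ whenever $|S|\le k$.*

*Proof.* For the analysis, insert a fictitious spin $j'$ after each site $j$. Replace $\vartheta_jZ_j$ by $\theta_jZ_j+2Z_jZ_{j'}+\theta_{j'}Z_{j'}$, where $\theta_j=\vartheta_j-2$ and the $\theta_{j'}$ are independent and uniform on $[0,1]$. Theorem S1 applies to the resulting $H'$ with probability at least $2^{-L}$.

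Each $Z_{j'}$ is conserved. In the sector where all of them equal $+1$, the operator $H'$ is $G$ plus a scalar. Different sectors almost surely have disjoint spectra, because the $\theta_{j'}$ shift them relative to each other. Hence a subset of the columns of $U$ is an eigenbasis of $G$.

*Light cone.* In the extended chain, $i$ and $j$ are at distance at least $2\ell$. Truncate $U^\dagger\sigma_iU$ and $U^\dagger\sigma_jU$ at radius $\ell/4$, and discard all $D_S$ with $d_S>\ell$. The remaining diagonal terms commute, so their evolution extends a support by at most $\ell$. The truncated commutator therefore vanishes. The total truncation error is at most $(1+|s|)C^\ell\gamma^{c_1\ell/4}$, which gives property 1 for small $\gamma$.

*Orientation.* Write $UZ_xU^\dagger=\sum_qO_q$. This operator commutes with $H'$, and $\|[H',O_q]\|\le C(2q+1)\gamma^{c_1q}$. Thus $\|[H',O_0]\|\le C\gamma^{c_1}$. If $\bar x$ is the partner of $x$, then

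$$[H',O_0]=(\theta_x+2Z_{\bar x})[Z_x,O_0]+O(\gamma).$$

So $O_0$ is within $C\gamma^{c_1}$ of a diagonal one-site operator. It is also that close to the traceless Hermitian involution $UZ_xU^\dagger$, and hence to $\pm Z_x$. Multiplying $U$ on the right by suitable $X_x$ makes every sign positive. Conjugating by $U$ then gives $\|U^\dagger Z_xU-Z_x\|\le C\gamma^{c_1}$ as well.

Let $\|\cdot\|_*$ be the Pauli coefficient norm in which strings of weight $w$ carry the factor $2^w$. It is submultiplicative, and $\|O_q\|_*\le8^{2q+1}\gamma^{c_1q}$. Therefore

$$\|UZ_xU^\dagger-Z_x\|_*,\ \|U^\dagger Z_xU-Z_x\|_*\le\eta:=C\gamma^{c_1}.$$

For diagonal $F$ we have $\|UFU^\dagger\|_{\rm P}\le\|F\|_*$, since $1+\eta\le2$. It follows that

$$\begin{aligned}\|U\operatorname{diag}(U^\dagger Z_SU)U^\dagger-Z_S\|_{\rm P}&\le\|U^\dagger Z_SU-Z_S\|_*+\|UZ_SU^\dagger-Z_S\|_*\\&\le2\big((2+\eta)^k-2^k\big)\le1/8.\end{aligned}$$

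Restricting to a sector does not increase $\|\cdot\|_{\rm P}$. This proves property 3 whenever the spectrum of $G$ is simple.

*Level spacing.* We use a Wegner-type estimate. By the orientation bound, any two vectors of our eigenbasis have expectations of some $Z_j$ that differ by at least one. Fix $j$ and all fields except $\vartheta_j$. Outside a finite set of values of $\vartheta_j$, the distinct eigenvalues are analytic. The derivative of each equals the expectation of $Z_j$ in every unit vector of its eigenspace.

It therefore suffices to bound the measure of those $\vartheta_j$ at which two branches satisfy $|E-E'|\le s$ and $|\partial_{\vartheta_j}(E-E')|\ge1$. For all but finitely many $y$, the function $\det([G,\cdot]-y)$ is a nonzero polynomial in $\vartheta_j$ of degree at most $4^L$. So the equations $E-E'=y$ have at most $4^L$ solutions in total. Changing variables to $y$ bounds the measure by $2s4^L$. With $s=2^{-5L}$, a union bound over $j$ removes probability at most $2L2^{-3L}\le2^{-L-1}$. ∎

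## III. The correlation experiment

Independently at each site, choose a field axis uniformly from $\{\hat x,\hat y,\hat z\}$ and a strength uniformly from $[2\nu/3,\nu]$. The same field is reused for many runs. In each run, prepare every qubit in a random Pauli eigenstate, evolve, and measure every qubit in a random Pauli basis.

For Pauli strings $A,B$ define

$$S(t)=\langle B\,e^{itH_{\rm tot}}Ae^{-itH_{\rm tot}}\rangle.$$

This has the usual randomized-measurement estimator [9]. If the preparation bases match $B$ and the measurement bases match $A$, output $3^{|A|+|B|}$ times the product of the corresponding input and output signs. Otherwise output zero. The estimator is unbiased and is bounded for bounded weights $|A|,|B|$. Exchanging $A$ and $B$ gives $S(-t)$, so only forward evolution is needed.

### A. Good fields

Set $\gamma^2=16\max\{e^{-\kappa},(3/\nu)^{1/(r+1)}\}$. Choosing $\kappa_0,\nu_0$ large makes $\gamma$ as small as needed. Suppose we have an estimate $\hat H\in\mathcal H_1(\kappa)$, independent of the field, whose coefficient errors are at most $\rho$. We assume $\rho\le\rho_0$, a sufficiently small constant depending on $k,r,\nu,\kappa$. Put

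$$\ell=\Big\lceil\frac{25\log(1/\rho)}{c_1\log(1/\gamma)}\Big\rceil,\qquad Q=2^{8\ell+1}=\Theta(\rho^{-\beta}),\qquad\beta=\frac{200\log2}{c_1\log(1/\gamma)}.$$

In any member of $\mathcal H_1(\kappa)$, the terms touching one site have total norm $O(1)$. Since $\ell\ge2r$, those of diameter greater than $\ell$ have total norm at most

$$\sum_{D>\ell}(D+1)4^{D+1}(\gamma/4)^D\le\rho^{10}.\tag{S1}$$

Only coefficients of diameter at most $\ell$ therefore need updating.

Fix such a string $\sigma^a$, and a single-site Pauli $A$ that anticommutes with it. Put $B=-iA\sigma^a$. This is a signed Pauli string, and $i[A,B]=2\sigma^a$. Let $W$ consist of the sites within distance $4\ell$ of $A$. Let $H_W$ contain the applied fields in $W$ and the terms of $\hat H$ supported in $W$. Write $\mathcal U_tO=e^{itH_W}Oe^{-itH_W}$, and let $\mathcal D$ refer to $H_W$.

Call the field *good for $a$* if:

- **(G1)** $\|[\mathcal U_t\sigma_i,\sigma_j]\|\le\rho^3$ for $|t|\le1/\rho$ and $|i-j|\ge\ell$;
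- **(G2)** $H_W$ has simple spectrum, with spacings at least $Q^{-5}$;
- **(G3)** $\|\mathcal D(\sigma^a)-\sigma^a\|_{\rm P}\le1/8$.

With probability at least $3^{-k}$, the field axes match $\sigma^a$ on its support. Rotate all axes to $\hat z$ by single-qubit Cliffords. In $3\hat H/\nu$, the terms whose smallest enclosing interval is $I$ have total norm at most $4^{|I|}(\gamma^2/16)^{|I|}=(\gamma/2)^{2|I|}$. Lemma S1 thus applies to $G=3H_W/\nu$, and the field is good with probability at least $3^{-k}/(2Q)$.

On that event, (G1) even holds with the bound $(1+\nu/\rho)\rho^5\le\rho^3/2$. It can then be certified on a time grid of spacing $\rho^4$. Hence these good fields can be recognized from $\hat H$ in classical time $\mathrm{poly}(1/\rho)$.

### B. Analysis of the signal

Let $V$ consist of the terms of $H-\hat H$ supported in $W$, so that $\|V\|\le Q^2\rho$. Let $S_0(t)=\langle B\,\mathcal U_tA\rangle$ be the predicted signal.

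**Lemma S2.** *There is an absolute constant $C_1$ such that, for a good field and $|t|\le1/\rho$,*

$$\big|S(t)-S_0(t)-t\,\langle B\,i[\mathcal DV,\mathcal U_tA]\rangle\big|\le Q^{C_1}(\rho+t^2\rho^2).$$

*Proof.* By (G1), averaging over Paulis at distant sites approximates $\mathcal U_t\sigma_i$, with error at most $|W|\rho^3$, by an operator supported within distance $\ell$ of $i$. Expand a general operator in products of single-site Paulis. This shows that $\mathcal U_t$ extends any support by at most $\ell$, up to relative error $Q^{O(1)}\rho^3$.

Write $H_{\rm tot}=H_W+V+H_{\rm out}$. Define $Y(t)=\mathcal U_tA+Y_1(t)$, where

$$Y_1(t)=\int_0^t\mathcal U_{t-s}\big(i[V,\mathcal U_sA]\big)\,ds=i\Big[\int_0^t\mathcal U_sV\,ds,\ \mathcal U_tA\Big].$$

By the first expression and (S1), $Y(t)$ is within $Q^{O(1)}\rho^3$ of an operator supported within distance $3\ell$ of $A$. Any term of $H_{\rm out}$ that meets this region has diameter greater than $\ell$. The terms of $H_{\rm out}$ that meet $W$ have total norm $O(|W|)$. Hence $\|[H_{\rm out},Y]\|\le Q^{O(1)}\rho^3$.

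Now

$$\dot Y-i[H_{\rm tot},Y]=-i[V,Y_1]-i[H_{\rm out},Y],\qquad\|Y_1(t)\|\le2|t|\|V\|.$$

Duhamel's formula gives $|S(t)-\langle BY(t)\rangle|\le Q^{O(1)}(t^2\rho^2+\rho^2)$. Finally, integrating each off-diagonal entry and using (G2) gives

$$\Big\|\int_0^t\mathcal U_sV\,ds-t\mathcal DV\Big\|_2\le2Q^5\|V\|_2\le2Q^7\rho.$$

Substituting this in the second expression for $Y_1$ proves the lemma. ∎

## IV. Recovering the coefficients

Put $J=Q^7$ and $t_0=\rho^{-1}Q^{-C_1-15}$, so that $Jt_0\le1/\rho$. The operator $H_W$ has at most $Q^2$ energy differences $\omega$. Choose an angle $\varphi$ at distance at least $\pi/Q^2$ from every $\omega t_0$, modulo $2\pi$.

The Fejér kernel $F_J(x)=\sum_{|q|<J}(1-|q|/J)e^{iqx}$ satisfies $0\le F_J(x)\le\pi^2/(Jx^2)$ for $0<|x|\le\pi$. Set $f_q=-(1-|q|/J)e^{-iq\varphi}$. Then

$$\sum_{0<|q|<J}f_qe^{iq\omega t_0}=1-F_J(\omega t_0-\varphi),\qquad\text{so}\qquad\Big\|\sum_{0<|q|<J}f_q\,\mathcal U_{qt_0}A-A\Big\|_2\le Q^{-3}.\tag{S2}$$

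Given estimates $\hat S$ of the signal, define

$$\hat v_a=\operatorname{Re}\sum_{0<|q|<J}f_q\,\frac{\hat S(qt_0)-S_0(qt_0)}{2qt_0}.$$

**Lemma S3.** *Suppose the field is good and every $\hat S(qt_0)$ has error at most $Q^{-C_1-23}$. Then $|\hat\lambda_a+\hat v_a-\lambda_a|\le\rho/2$.*

*Proof.* Lemma S2 and (S2) give

$$\begin{aligned}\Big|\hat v_a-\tfrac12\langle B\,i[\mathcal DV,A]\rangle\Big|&\le\frac{\|V\|}{Q^3}+Q^{C_1}\Big(\frac{J\rho}{t_0}+J^2t_0\rho^2\Big)+\frac{JQ^{-C_1-23}}{t_0}\\&\le\rho\Big(\frac3Q+\rho\,Q^{2C_1+22}\Big).\end{aligned}$$

Take $\gamma$ small enough that $(2C_1+22)\beta<1$. The bound is then at most $\rho/4$ for $\rho\le\rho_0$.

By cyclicity of the trace, the main term equals $\langle\sigma^a\mathcal DV\rangle=\langle\mathcal D(\sigma^a)V\rangle$. Every Pauli coefficient of $V$ has modulus at most $\rho$. So (G3) places the main term within $\rho/8$ of $\langle\sigma^aV\rangle=\lambda_a-\hat\lambda_a$. ∎

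*Proof of Theorem 1.* At zero field, $S(t)=2\lambda_at+O(t^2)$. Thus $O(\log(n/\delta))$ runs of constant length give an initial estimate of accuracy $\rho_0$. Coefficients whose a priori bound is below $\rho_0$ are initialized to zero.

Now take $\rho=\rho_0,\rho_0/2,\ldots$, stopping when the error is at most $\epsilon$. A *trial* at scale $\rho$ draws $O(Q)$ fresh fields. For each field it performs $Q^{O(1)}$ runs at each of the times $t_0,\ldots,(J-1)t_0$. For any fixed $a$, with probability at least $3/4$, the trial contains a field certified as good and the estimates for the first such field satisfy Lemma S3.

Use $O(\log(nQ/\delta\rho))$ trials. For each coefficient, take the median of the updates and clip it to its allowed interval. A union bound over coefficients and stages shows that, with probability $1-\delta$, every stage halves the error bound.

The runs depend on $\rho$ but not on $\hat H$, and the same runs serve all coefficients. Each stage uses $Q^{O(1)}\log(n/\delta)$ runs of length at most $1/\rho$. Since $\beta=O(1/\kappa+1/\log\nu)$, summing over stages gives the stated costs. ∎

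## V. Eigenvalue perturbations

Consider $N\ge2$ spins with

$$H_0=\sum_j\mathbf v_j\cdot\boldsymbol\sigma_j=\sum_j\omega_j\tau_j,\qquad V(x)=\sum_{e\in\mathcal E}x_eZ_e.$$

Here $\omega_j=|\mathbf v_j|>0$, and $\mathcal E$ is a collection of singletons and pairs, so $|\mathcal E|\le N^2$. Let $|z\rangle$ be the product basis with $\tau_j|z\rangle=z_j|z\rangle$. Let $\phi_j$ be the angle between $\mathbf v_j$ and $\hat z$. A family of elements of $\mathcal E$ is *connected* if its intersection graph is connected. We assume that $H_0$ has simple spectrum.

The first lemma is a form of the Schrieffer–Wolff transformation [10].

**Lemma S4.** *Let $0<\Delta\le1$ and $K\ge1$. Suppose $|\sum_js_j\omega_j|\ge\Delta$ for every nonzero $s\in\{0,\pm1\}^N$ supported in the union of a connected family of at most $K$ elements. Put $R=\Delta/(1000N^2)$ and let $g\le R/4$. Let $E_z(x)$ be the degree-$K$ Taylor polynomial of the eigenvalue of $H_0+V(x)$ that continues $|z\rangle$. Then for $x\in[-g,g]^{\mathcal E}$ and $t\ge0$,*

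$$\Big\|e^{-it(H_0+V(x))}-\sum_ze^{-itE_z(x)}|z\rangle\langle z|\Big\|\le C\Big(\frac gR+t\Big(\frac gR\Big)^{K+1}\Big),\qquad|\partial_e\partial_{e'}E_z(x)|\le\frac C{R^2}.$$

*Moreover, $\partial_eE_z$ depends only on the spins in connected families of at most $K$ elements that contain $e$.*

*Proof.* Expand operators in tensor products of $1,\tau_j,\tau_j^\pm$, and let $\|\cdot\|_\sharp$ be the $\ell^1$ norm of the coefficients. This norm is submultiplicative and dominates the operator norm. On the complex polydisc $|x_e|\le R$ we have $\|V\|_\sharp\le9N^2R\le\Delta/100$.

Each basis operator is an eigenvector of $[H_0,\cdot]$, with an eigenvalue of the form $2\sum_js_j\omega_j$. Let $\Pi$ keep those whose eigenvalue has modulus below $\Delta$. For $F$ with $\Pi F=0$, let $\Sigma$ solve $[H_0,\Sigma]=F$ and $\Pi\Sigma=0$. Then $\|\Sigma\|_\sharp\le\|F\|_\sharp/\Delta$, and

$$e^\Sigma(H_0+V)e^{-\Sigma}=H_0-F+\Psi(F),\qquad\Psi(F)=e^{\operatorname{ad}_\Sigma}V-\sum_{q\ge1}\frac{\operatorname{ad}_\Sigma^qF}{(q+1)!}.$$

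On the ball $\|F\|_\sharp\le\Delta/50$ we have $\|\operatorname{ad}_\Sigma\|\le1/25$. Summing the series shows that $\|\Psi\|_\sharp\le\Delta/50$ there, and that $\Psi$ is $\frac12$-Lipschitz. Hence iteration of $F\mapsto(1-\Pi)\Psi(F)$ converges to a fixed point, which is analytic in $x$ and vanishes at $x=0$. The transformed Hamiltonian is $H_0+\Pi\Psi(F)$. For real $x$, the operator $F$ is Hermitian and $e^\Sigma$ is unitary.

Commutators of disjointly supported operators vanish. By induction on $q$, the Taylor coefficient of $x_{e_1}\cdots x_{e_q}$ in $\Psi(F)$ therefore vanishes unless $e_1,\ldots,e_q$ are connected, and it is supported on their union. By hypothesis, all Taylor coefficients of $\Pi\Psi(F)$ through degree $K$ are thus diagonal. Weyl's inequality identifies the resulting diagonal polynomials, including $H_0$, with the $E_z$. This proves the locality statement.

By Cauchy's estimates, the omitted tail is at most $C(g/R)^{K+1}$, the generator satisfies $\|\Sigma\|\le Cg/R$, and the second derivatives are at most $C/R^2$. Duhamel's formula finishes the proof. ∎

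**Lemma S5.** *The coefficient of $x_e$ in $E_z$ is $z_e\prod_{j\in e}\cos\phi_j$. On a nearest-neighbor chain, let $I=[i,j]$ with $1\le j-i\le K$. The coefficient of the product of the bond variables in $I$ is*

$$z_I\,\cos\phi_i\cos\phi_j\prod_{i<l<j}\frac{\sin^2\phi_l}{\omega_l}.$$

*Proof.* The first statement is first-order perturbation theory. For the second, restrict to $[i,j]$, add a term $yZ_i$, and call the coefficient $c_{ij}(y)$. Put $f_l(y)=z_l|\mathbf v_l+y\hat z|$ and $c_{jj}=f_j$. When the first bond variable is zero, the eigenvector factorizes across that bond. The Hellmann–Feynman formula then gives

$$c_{ij}(y)=f_i'(y)\,c_{i+1,j}'(0).$$

Iterate, using $f_l'(0)=z_l\cos\phi_l$ and $f_l''(0)=z_l\sin^2\phi_l/\omega_l$. ∎

## VI. The total evolution time lower bound

Write $\Lambda=\log(1/\epsilon)$, $\mu=1+\nu$ and $p=1/(400\mu^2)$. Throughout, $\epsilon$ is sufficiently small.

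### A. Two ensembles

Take a cube of $N\ge2$ sites, partitioned into cells of side $m$, with

$$N\le\min\{m^de^{pm^d},\ \epsilon^{-1/48}\}.\tag{S3}$$

Draw

$$H=\sum_j\mathbf h_j\cdot\boldsymbol\sigma_j+\sum_{e\in\mathcal E}x_eZ_e.$$

All variables are independent. Each $\mathbf h_j$ is uniform in the ball of radius $1/2$, and each $x_e$ is uniform in $[-g,g]$. The collection $\mathcal E$ contains all singletons and the pairs listed below.

| Ensemble | Pairs in $\mathcal E$ | $K$ | $g$ | $\Delta$ | Conditions |
|---|---|---|---|---|---|
| Chain ($d=1$) | nearest neighbors | $\lfloor\sqrt\Lambda/10\rfloor$ | $\epsilon^{3/K}$ | $e^{-5K}$ | $m\le K/100$, $\mu\le e^K$ |
| Tails | distance below $2m$ | $1$ | $\epsilon^{5/8}$ | $N^{-3}$ | $m=\lfloor\Lambda/(4\kappa)\rfloor$, $\mu\le\epsilon^{-1/12}$ |

In the chain ensemble, $N\le e^K$ and $\epsilon^{5/8}\le g\le e^{-300K}$. The tail ensemble lies in $\mathcal H_d(\kappa)$ because $g\le e^{-2\kappa m}$. Any further qubits are given zero Hamiltonian. They yield no information, since inputs and measurements are products.

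### B. Phases in a long run

Fix a run, and put $\mathbf v_j=\mathbf h_j+\mathbf b_j$. The resulting $H_0$ almost surely has simple spectrum. Call the run *long* if $1/N\le\epsilon t\le N$.

For two configurations $z^1,z^2$, consider the sites where they disagree, and join two such sites if their distance is below $2m$. Call the connected components *clusters*, and let $\mathsf c(z^1,z^2)$ be their number. We say that $(z^3,z^4)$ *matches* $(z^1,z^2)$ if it arises by exchanging the two configurations on a union of clusters. This is an equivalence relation, and its classes have size $2^{\mathsf c}$.

**Lemma S6.** *For a long run, the following hold with probability $1-O(1/N)$ over $(\mathbf h,x)$.*

1. *Throughout $[-g,g]^{\mathcal E}$, the evolution is within $O(1/N)$ of $\sum_ze^{-itE_z}|z\rangle\langle z|$, and the second derivatives of $E_z$ are $O(\epsilon^{-1/4})$.*
2. *If $(z^3,z^4)$ does not match $(z^1,z^2)$, then $\Phi=E_{z^1}+E_{z^2}-E_{z^3}-E_{z^4}$ satisfies $|\partial_e\Phi(x)|\ge\epsilon^{1/4}$ for some $e$.*

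*Proof.* Each $\mathbf v_j$ is uniform in a ball of radius $1/2$. By convexity, any sphere meets that ball in area at most $\pi$. Thus the independent variables $\omega_j$ have densities at most $6$, and each condition in Lemma S4 fails with probability $O(\Delta)$. There are at most $N3^{K+1}$ conditions for the chain and $9N^2$ for the tails. The total failure probability is $O(1/N)$.

For the chain, $R\ge e^{-8K}$. So $g/R\le g^{2/3}$, $(g/R)^{K+1}\le\epsilon^2$ and $R^{-2}\le\epsilon^{-1/4}$. For the tails, $E_z$ is affine, $g/R=O(N^5\epsilon^{5/8})$, and $t(g/R)^2=O(N^{11}\epsilon^{1/4})$. In both cases Lemma S4 and (S3) give statement 1.

Except with probability $O(1/N)$, every $\mathbf v_j$ is also at distance at least $N^{-2}$ from the $xy$-plane and from the $z$-axis. Since $\omega_j\le\mu$, we then have

$$|\cos\phi_j|\ge N^{-2}\mu^{-1},\qquad\sin^2\phi_j/\omega_j\ge N^{-4}\mu^{-3}.\tag{S4}$$

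Define *test sets* to be the intervals of at most $2m$ sites for the chain, and the elements of $\mathcal E$ for the tails. We claim that the pairs match if

$$z^1_I+z^2_I=z^3_I+z^4_I\quad\text{for every test set }I.\tag{S5}$$

The singletons show that $(z^3,z^4)$ arises from $(z^1,z^2)$ by exchanges at some sites of disagreement. If $I$ contains exactly two such sites, then $z_I^1=z_I^2$, and (S5) forces an exchange at both or at neither. Apply this to consecutive disagreements in a cluster for the chain, and to joined pairs for the tails. This proves the claim.

For unmatched pairs, (S5) therefore fails by at least $2$ for some $I$. For the tails, Lemma S5 and (S4) give $|\partial_I\Phi|\ge N^{-4}\mu^{-2}\ge\epsilon^{1/4}$, as required.

For the chain, let $e$ be the first bond of $I$, or $I$ itself if $I$ is a singleton. By Lemma S5 and (S4), the polynomial $\partial_e\Phi$ contains a multilinear monomial of degree at most $2m$ whose coefficient has modulus at least $e^{-14Km}\ge e^{-K^2}$. Markov's derivative inequality, applied in each variable of that monomial, yields

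$$\sup_{[-g,g]^{\mathcal E}}|\partial_e\Phi|\ge(g/K^2)^{2m}e^{-K^2}\ge\epsilon^{0.06}e^{-2K^2}.$$

We next use the Brudnyi–Ganzburg inequality [11]. For a nonzero real polynomial $f$ of degree at most $K$, and $x$ uniform in a convex body in $\mathbb R^q$, it gives

$$\Pr\big[|f(x)|\le s^K\sup|f|\big]\le4qs.$$

By the locality statement in Lemma S4, there are at most $2N\cdot16^{2K+2}$ distinct polynomials $\partial_e\Phi$. Take $s=e^{-10K}$ and $q=|\mathcal E|\le2N$. Except with probability $O(1/N)$, all the polynomials selected above then satisfy

$$|\partial_e\Phi(x)|\ge\epsilon^{0.06}e^{-12K^2}\ge\epsilon^{0.18}\ge\epsilon^{1/4}.\qquad∎$$

### C. Information from a single run

Fully random phases are known to limit the information in a measurement to a constant; see [12,13], and [14] for few-body diagonal phases. Here only nearby spins acquire random joint phases, and the bound depends on the number of clusters.

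**Lemma S7.** *The outcome $Y\in\{0,1\}^N$ of a long run satisfies $I(x;Y\mid\mathbf h)\le C$, where $C$ depends only on $d$.*

*Proof.* Let $P_{\mathbf h,x}$ be the outcome distribution. For the input $|\psi\rangle$ and the measurement basis $\{|y\rangle\}$, put

$$a(y,z)=\langle y|z\rangle\langle z|\psi\rangle,\qquad\bar P_{\mathbf h}(y)=\sum_z|a(y,z)|^2.$$

*Smoothing.* Let the $\eta_e$ be independent, with density proportional to $(\sin\eta/\eta)^4$. This law has finite variance, and its characteristic function vanishes outside $(-4,4)$. Set $\xi_e=4\eta_e/(t\epsilon^{1/4})$. Since $t\ge1/(N\epsilon)$,

$$\frac{\mathbb E\|\xi\|_1}{g}=O(N^3\epsilon^{1/8}),\qquad t\epsilon^{-1/4}\,\mathbb E\|\xi\|_1^2=O(N^5\epsilon^{1/4}).$$

Both quantities are $O(1/N)$ by (S3). The first bounds the total variation distance between the laws of $x+\xi$ and $x$. The second bounds the expected error from linearizing the phases $tE_z(x+\xi)$ inside the cube.

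On the event of Lemma S6, define

$$\tilde P(y)=\Big|\sum_za(y,z)\,e^{-it(E_z(x)+\xi\cdot\nabla E_z(x))}\Big|^2.$$

Off that event, set $\tilde P=\bar P_{\mathbf h}$. Then $\mathbb E\,\mathrm{TV}(P_{\mathbf h,x+\xi},\tilde P)=O(1/N)$.

Write $\mathsf H$ for Shannon entropy. We have

$$I(x;Y\mid\mathbf h)=\mathbb E_{\mathbf h}\mathsf H(\mathbb E_xP_{\mathbf h,x})-\mathbb E\,\mathsf H(P_{\mathbf h,x}).$$

The entropies of two distributions on $N$ bits differ by at most $N\,\mathrm{TV}+1$. Replacing $x$ by $x+\xi$, and then $P$ by $\tilde P$, therefore changes each term by $O(1)$. Mutual information is at most the average relative entropy to any reference distribution. With Jensen's inequality this gives

$$I(x;Y\mid\mathbf h)\le O(1)+\mathbb E\,D(\tilde P\|\bar P_{\mathbf h})\le O(1)+\log_2\mathbb E\sum_y\frac{\tilde P(y)^2}{\bar P_{\mathbf h}(y)}.\tag{S6}$$

*Second moment.* Work on the event of Lemma S6 and expand $\tilde P(y)^2$. By statement 2 of that lemma, averaging over $\xi$ removes every unmatched quadruple exactly. Cauchy–Schwarz within each matching class gives

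$$\mathbb E_\xi\tilde P(y)^2\le\sum_{z^1,z^2}2^{\mathsf c(z^1,z^2)}|a(y,z^1)|^2|a(y,z^2)|^2.$$

The last expectation in (S6) is thus at most $1+\mathbb E\,2^{\mathsf c}$. Here $\mathbf h$ has its original, unconditioned law, and given $\mathbf h$ the triple $(y,z^1,z^2)$ has law

$$|a(y,z^1)|^2|a(y,z^2)|^2/\bar P_{\mathbf h}(y).$$

This law factorizes over sites, and its $j$th factor depends only on $\mathbf h_j$. The events $z_j^1\ne z_j^2$ are therefore independent.

*Disagreements.* At site $j$, put $w(y,z)=|\langle y|z\rangle\langle z|\psi_j\rangle|^2$. Given $\mathbf h_j$, the disagreement probability is

$$\sum_y\frac{2w(y,+)w(y,-)}{w(y,+)+w(y,-)}\ge\sum_y\min_zw(y,z).$$

The probability that $\mathbf v_j$ lies within distance $1/5$ of a given line is at most $6/25$. So with probability at least $1/2$, it is at least that far from both the input axis and the measurement axis. All the squared overlaps $|\langle y|z\rangle|^2$ and $|\langle z|\psi_j\rangle|^2$ are then at least $1/(100\mu^2)$.

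Let $z_0$ be the less likely value of $z$ in the input, and choose $y$ with $|\langle y|z_0\rangle|^2\ge1/2$. Both $w(y,z_0)$ and $w(y,-z_0)$ are at least $1/(200\mu^2)$. Hence each site disagrees with probability at least $p$.

*Clusters.* Call a cell empty if it contains no disagreement. Cells are empty independently, each with probability at most $e^{-pm^d}$. Disagreements in the same cell, or in cells sharing a face, belong to one cluster. Deleting a cell from the grid creates at most $2d$ new components, so $\mathsf c\le1+2d\cdot\#\{\text{empty cells}\}$. By (S3),

$$\mathbb E\,2^{\mathsf c}\le2\big(1+4^de^{-pm^d}\big)^{N/m^d}\le2e^{4^d}.$$

Substitution in (S6) proves the lemma. ∎

### D. Information from many runs

**Proposition S1.** *For either ensemble, a non-adaptive protocol that estimates all coefficients of $Z_1,\ldots,Z_N$ to error $\epsilon$, with probability $2/3$, has $T\ge c\,\epsilon^{-1}\sqrt{N/\log N}$. The constant $c$ depends only on $d$.*

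*Proof.* Fix the protocol's random choices so that its average success probability is at least $2/3$. Choose $\epsilon'\in[3\epsilon,6\epsilon]$ with $g/\epsilon'$ an integer. Write each singleton variable as

$$x_{\{j\}}=-g+\epsilon'(2q_j+u_j+f_j),\qquad q_j\in\mathbb Z,\quad u_j\in\{0,1\},\quad f_j\in[0,1).$$

Let $\Xi$ comprise $\mathbf h$, the pair variables, and all $q_j,f_j$. Then $u$ is uniform and independent of $\Xi$. Given $\Xi$, successful estimates determine $u$. The outcomes $Y_i$ of the runs are independent given $(u,\Xi)$. Fano's inequality and subadditivity therefore give

$$\sum_iI(u;Y_i\mid\Xi)\ge\tfrac23N-1\ge N/6.\tag{S7}$$

We bound the contribution of a run of length $t$. Put $s=\epsilon t$. We may assume $s\le N$, since otherwise the proposition already holds.

Fix $\Xi$, and expand the final state as $|\psi_u\rangle=\sum_{S\subseteq[N]}(-1)^{\sum_{j\in S}u_j}|\hat\psi_S\rangle$. The average state is $\sum_S|\hat\psi_S\rangle\langle\hat\psi_S|$. Its entropy is at most that of the distribution $\Pr[S]=\|\hat\psi_S\|^2$. Flipping $u_j$ changes the state by at most $t\epsilon'$, so

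$$\Pr[j\in S]=\tfrac14\mathbb E_u\|\psi_u-\psi_{u\oplus j}\|^2\le9s^2.$$

Let $h_2$ be the binary entropy. Holevo's bound and subadditivity give

$$I(u;Y\mid\Xi)\le N\,h_2(\min\{9s^2,1/2\}).$$

Put $s_0=(N\log N)^{-1/2}\ge1/N$. For $s\le s_0$, the last bound is at most $CNs^2\log(e/s)\le Cs\sqrt{N\log N}$.

For $s>s_0$ the run is long. The chain rule and Lemma S7 give

$$I(u;Y\mid\Xi)\le I(x;Y\mid\mathbf h)\le C\le Cs\sqrt{N\log N}.$$

Summing over runs in (S7) yields $N/6\le C\epsilon T\sqrt{N\log N}$. ∎

### E. Proofs of the lower bounds

*Proof of Theorem 2.* Use the chain ensemble with

$$m=\min\{n,\lfloor K/100\rfloor\},\qquad N=m\big\lfloor\min\{n/m,e^{pm}\}\big\rfloor.$$

For small $\epsilon$ we have $2\le N\le e^K\le\epsilon^{-1/48}$, so (S3) holds. If the constant $c$ in the theorem is small enough, then $\mu\le e^K$, and this $N$ is at least half the value stated there. Apply Proposition S1. ∎

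When $n\le K/100$ there is only one cell, so $\mathsf c\le1$ and the product structure is never used. The resulting bound $\tilde\Omega(\sqrt n/\epsilon)$ therefore also holds for non-adaptive protocols with arbitrary $n$-qubit input states and measurement bases.

*Proof of Theorem 3.* Use the tail ensemble, and let $n=N$ be the size of the largest cube of cells allowed by (S3). This is within a factor $2^d$ of the bound in (S3).

For $d=1$ we obtain $N=\Omega(\epsilon^{-\min\{p/(4\kappa),\,1/48\}})$. For $d\ge2$, the ratio $pm^d/\Lambda$ diverges as $\epsilon\to0$, so $N=\Theta(\epsilon^{-1/48})$. In both cases $\log n=O(\Lambda)$, so polylogarithmic factors in $n$ do not affect the exponent. Proposition S1 gives the claimed bounds. ∎
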